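# The Complexity of Resource Block Allocation for Federated Learning over Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a base station (BS) can choose users, transmit powers and resource blocks (RBs) in the wireless federated learning (FL) framework of Chen, Yang, Saad, Yin, Poor and Cui. For $U$ users and $R$ RBs, that framework minimizes a bound on the training loss in $O(U^2R)$ steps with the Hungarian algorithm. We keep its objective, its constraints and its Rayleigh fading model, in which a user's mean gain is the same on every RB.

First, an example is constructed in which $q$ users and $q$ RBs encode any bipartite minimum-cost perfect matching problem with $q$ edges and polynomially bounded integer costs. Then, the example is used to prove that exact dynamic programming with maxima and sums needs $2^{\Omega(q)}$ operations, even after the users and RBs are sorted. Both results use instances whose energy constraint is slack.

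Finally, a randomized algorithm is shown to come within an additive $\varepsilon$ of the optimum on every instance. Its expected time is $(U+R)^{1+o(1)}$ times a polynomial in the bit length of $\varepsilon$ and of the input numbers, where one feasibility test counts as one step. Since $\Omega(U+R)$ steps are necessary, the exponent is optimal. If the mean gains may vary across RBs, however slightly, quadratic time is necessary when $U=R$.

## I. Introduction

An FL server in a cellular network can hear only as many users as it has RBs, and it loses some of their updates to packet errors. Chen *et al.* [1] bounded the resulting training loss in terms of the expected number of training samples whose updates miss the BS. They minimized this number by weighting every user–RB pair and running the Hungarian algorithm. This takes $UR$ link evaluations and $O(U^2R)$ further steps [1, Sec. IV-C].

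However, their weight matrix is far from arbitrary. A user is described by a few numbers, and an RB by a single one, its interference. Matching problems on a line can often be solved by sorting or by a short recurrence. It is therefore natural to ask whether the same holds here, and how far the cost can be reduced.

### A. Related Works

Sorting solves assignment problems with Monge weights [2], and the authors of [3] gave a quadratic-time method for concave costs of distance on a line. The work in [4] analyzed continuous transport to a one-dimensional target under a nestedness condition. The weights of [1] combine an S-shaped success curve, unequal data sizes, power control and a hard deadline, so these methods do not cover them.

General minimum-cost flow algorithms [5], [6] take time $(UR)^{1+o(1)}$ on the full matrix. A recent preprint [7] announces near-linear time for flows, which would still be quadratic here. The geometric scaling algorithm of [8] avoids the full matrix but uses about $N^{3/2}$ nearest-neighbor operations on $N$ points. In [9], fast flow algorithms are run on compact networks to solve unweighted and bottleneck geometric matching. We borrow the use of compact networks from [9] and the repeated improvement of prices from cost scaling [10]. A related reduction from exact to approximate flow appears in [11]. We know of no earlier almost-linear algorithm for the problem of [1].

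Jerrum and Snir [12] proved that the assignment problem with freely varying weights needs exponentially large $(\max,+)$ circuits. Such circuits are the standard model of pure dynamic programming [13], and lower bounds for them have also been derived from graph separators [14]. We use the decomposition argument of this literature. Its results do not directly apply to [1], where the $UR$ weights are tied together by $O(U+R)$ physical parameters.

### B. Contributions

We determine how far the running time in [1] can be improved, and we rule out the most natural way of improving it.

- **A universal example.** With a slack energy constraint, the problem with $q$ users and $q$ RBs contains every bipartite minimum-cost perfect matching problem with $q$ edges and polynomially bounded integer costs (Theorem 1).
- **An exponential lower bound.** In the same regime, exact $(\max,+)$ dynamic programs need $2^{\Omega(q)}$ operations for infinitely many $q$. This holds even if they are designed after the input is sorted (Theorem 2).
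- **The optimal exponent.** In the cost model of Section II, the full problem can be solved to high accuracy in almost-linear expected time (Theorem 3). Linear time is necessary, and the improvement is impossible without RB-independent mean gains (Proposition 1).

Section II gives the model, Section III the lower bounds and Section IV the algorithm. Section V concludes, and the longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Transmission Model

User $i$ has $K_i$ samples and is at distance $d_i$ from the BS. RB $n$ has bandwidth $B^{\rm U}$ and interference $I_n\ge0$. At power $P$, the mean signal-to-interference-plus-noise ratio (SINR) is
$$x=\frac{Pd_i^{-2}}{I_n+B^{\rm U}N_0}.$$
Under Rayleigh fading, the power gain $o$ is exponential with mean one. Let
$$C(x)=\mathbb E\ln(1+xo),\qquad \varphi(z)=\mathbb E\,e^{-z/o}.$$
A model of $Z$ bits has uplink delay $Z\ln2/(B^{\rm U}C(x))$. It is received correctly with probability $\varphi(m/x)$, where $m>0$ is the waterfall threshold. The downlink delay has the same form, with bandwidth $B^{\rm D}$ and mean SINR $P_Bd_i^{-2}/(I^{\rm D}+B^{\rm D}N_0)$.

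### B. Energy and Delay Constraints

Let $E_i>0$ be the energy that user $i$ has left after local training. By [1, Proposition 2], its best power $P^*_{in}$ on RB $n$ is the largest $P\in(0,P_{\max}]$ whose transmission energy is at most $E_i$. The pair $(i,n)$ is *feasible* if this power exists and the two delays add up to at most $\gamma_{\rm T}$.

It is convenient to work on a logarithmic scale. Define
$$\alpha_i=\ln\frac{P_{\max}}{d_i^{2}},\qquad \alpha_i'=\ln\frac{E_iB^{\rm U}}{d_i^2Z\ln2},\qquad \beta_n=\ln(I_n+B^{\rm U}N_0),$$
$$\sigma(y)=\varphi(me^{-y}),\qquad T(y)=y-\ln C(e^y).$$
Integration by parts gives $C(x)/x=\mathbb E(1+xo)^{-1}$, so $T$ increases from $0$ to $\infty$. The energy constraint reads $T(\ln x)\le\alpha_i'-\beta_n$. Hence, on average, a feasible pair delivers the updates of
$$w_{in}=K_i\min\big\{\sigma(\alpha_i-\beta_n),\ \sigma(T^{-1}(\alpha_i'-\beta_n))\big\}\tag{1}$$
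samples. We set $w_{in}=0$ for infeasible pairs.

### C. Problem Formulation

An *allocation* $\mathcal M$ is a matching of feasible pairs. Problem (23) of [1] is equivalent to
$$\mathrm{OPT}=\max_{\mathcal M}\ w(\mathcal M),\qquad w(\mathcal M)=\sum_{(i,n)\in\mathcal M}w_{in}.\tag{2}$$
Indeed, the convergence gap in [1, (20)] is $2\zeta_1Q/(\mu(1-4\zeta_2Q))$, where $Q=1-w(\mathcal M)/\sum_iK_i$ and $\mu,\zeta_1,\zeta_2$ describe the loss function. Our results concern (2), rather than the training loss on a particular data set.

Put $N=U+R$. The input consists of the integers $K_i$, the rationals $d_i,E_i,I_n$, and a rational accuracy $\varepsilon>0$. Each has at most $\Lambda$ bits, where $\Lambda\ge\log_2N$. The other parameters are fixed rational constants, and $\tilde O(\cdot)$ hides factors polynomial in $\Lambda$.

Deciding feasibility requires an exact comparison of real numbers. As in [1], we count this test for one pair as one step. All other computations use finite precision.

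## III. Lower Bounds for RB Allocation

We first record how much of the input must be read.

**Proposition 1.**

*(a) An algorithm that attains $\mathrm{OPT}-1$ with probability at least $2/3$ must read $\Omega(U+R)$ input numbers in the worst case.*

*(b) Fix $\delta>0$, and let the mean uplink gain of each pair be multiplied by its own factor in $\{1,1+\delta\}$. If $U=R=q$, an algorithm that attains a fixed positive fraction of $\mathrm{OPT}$ in expectation must read $\Omega(q^2)$ factors in the worst case.*

*Proof.* For (a), hide one nearby user and one quiet RB at random indices. Choose the parameters so that they form the only feasible pair and its weight exceeds one. The algorithm must find both indices by unstructured search.

For (b), take identical users and identical RBs for which a pair is feasible exactly when its factor is $1+\delta$. Give each user one such RB, independently and uniformly. The optimum has at least $(1-1/e)q$ pairs in expectation.

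Suppose that at most $J$ factors are read, counting the at most $q$ output pairs as reads. At most $2J/q$ users receive more than $q/2$ reads. Each of the first $q/2$ reads for a user discovers its RB with conditional probability at most $2/q$. Thus at most $4J/q$ feasible pairs are found in expectation, which forces $J=\Omega(q^2)$. ∎

By part (b), a subquadratic method must use the fact that an RB is described by one number. The next example shows that this fact does not make the optimal allocations simple.

**Theorem 1.** *Let $G$ be a simple bipartite graph with $q$ edges that has a perfect matching. Let its edge costs be integers of magnitude $q^{O(1)}$. In time $q\,\mathrm{polylog}\,q$, one can construct an instance of (2) with $U=R=q$, $\Lambda=O(\log q)$ and $E_i\ge P_{\max}\gamma_{\rm T}$ that has the following property. The users are the edges of $G$, and in every allocation of value at least $\mathrm{OPT}-1$, the users on a designated set of RBs form a minimum-cost perfect matching of $G$.*

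*Proof.* See Appendix A. ∎

The construction turns vertices into interference levels. A user's distance selects one endpoint of its edge through the deadline. Its data size selects the other through the slope of its weight curve. The encoding uses polynomially small differences between parameters, so it says nothing about coarse approximation.

Next, we consider dynamic programming. The *type* of an instance consists of its set of feasible pairs and the orderings, including ties, of the $K_i$, the $d_i$ and the $I_n$. A *$(\max,+)$ circuit* takes the weights $w_{in}$ and the constant $0$ as inputs. Each gate computes the maximum or the sum of two earlier values.

**Theorem 2.** *Fix a common energy $E_i=E\ge P_{\max}\gamma_{\rm T}$. For infinitely many $q$, there is a type with $U=R=q$ such that every $(\max,+)$ circuit that outputs $\mathrm{OPT}$ on all instances of this type has $2^{\Omega(q)}$ gates.*

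*Proof.* See Appendix B. ∎

The recurrence over subsets of RBs has $O(q^22^q)$ gates, so the bound is tight up to the constant in the exponent. Recurrences over order-preserving or nested matchings have polynomial size. From Theorem 2, we see that none of them can solve (2).

## IV. Allocation in Almost-Linear Time

In this section, we show that the exponent in Proposition 1(a) is nevertheless attained. The RBs are indexed so that $I_1\le\dots\le I_R$, and a *run* is a set of consecutive indices.

### A. Structure of the Weights

The algorithm uses the following two properties of the wireless model.

**Lemma 1.** *There is an absolute constant $s_0$ such that, for any users $i,j$ and any real $\tau$, the truth value of $w_{in}-w_{jn}\ge\tau$ changes at most $s_0$ times as $n$ increases. Users with no samples are allowed.*

**Lemma 2.** *Let $p=O(\Lambda)$. In $\tilde O(N)$ steps, one can compute rationals $\hat\beta_1\le\dots\le\hat\beta_R$ and, for each user $i$, a partition of the RBs into $\tilde O(1)$ runs with one rational polynomial per run. All degrees and bit lengths are $\tilde O(1)$. The value $\hat w_{in}$ of the relevant polynomial at $\hat\beta_n$ is within $2^{-p}$ of $w_{in}$.*

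*Proof.* Both lemmas are proved in Appendix C. ∎

### B. A Sparse Network for the Slacks

Let $W$ be a matrix with between $2$ and $N$ rows and at most $N$ columns. Call it *$s$-simple* if the truth value of $W_{in}-W_{jn}\ge\tau$ changes at most $s$ times in $n$, for all $i\ne j$ and all integers $\tau$. A *comparison* takes $(i,j,\tau)$ and returns the places of these changes.

Given integer row prices $u_i$, define
$$f_i(n)=W_{in}-u_i,\qquad S_{in}=\max_jf_j(n)-f_i(n)\ge0.$$
We call $S_{in}$ the *slack* of the pair. Let $h=\lceil\log_2N\rceil$.

**Lemma 3.** *Suppose that $W$ is $s$-simple for a constant $s$, and that all slacks are at most $2^{O(\Lambda)}$. With $\tilde O(N)$ comparisons and other steps, one can build an acyclic network with $\tilde O(N)$ arcs, nonnegative integer costs, a source for each column and a sink for each row. There is exactly one path from source $n$ to sink $i$. It has at most $h$ arcs, and its cost $\hat S_{in}$ satisfies*
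$$\hat S_{in}\le S_{in}\le2\hat S_{in}+h.\tag{3}$$

*Proof.* Place the rows at the leaves of a binary tree of depth at most $h$. Identify a node $v$ with the set of rows below it, and put $F_v=\max_{i\in v}f_i$. For a non-root node, let $g_v=F_{\mathrm{parent}(v)}-F_v\ge0$. Summing over the non-root nodes that contain $i$ gives
$$S_{in}=\sum_{v\ni i}g_v(n).$$
Let $[z]$ be the largest element of $\{0,1,2,4,\dots\}$ that is at most $z$. Since $[z]\le z\le2[z]+1$, the sum $\hat S_{in}=\sum_{v\ni i}[g_v(n)]$ satisfies (3).

We next show that the rounded terms change rarely. The *leader* of $v$ at $n$ is the smallest row that attains $F_v(n)$. Two leaders $i<j$ cannot form an alternating subsequence of length $s+2$, because $f_i\ge f_j$ would then change truth value $s+1$ times. By the bound on Davenport–Schinzel sequences of fixed order [15], the leader sequence has $O(|v|\log N)$ runs.

Consider a run on which the two children of $v$ have fixed leaders $i$ and $j$. Their functions $g$ are the positive parts of $f_j-f_i$ and $f_i-f_j$. The leader of $v$ and both rounded functions are therefore determined by $O(\Lambda)$ comparisons, each with at most $s$ changes. Working from the leaves upward, we find $O(\Lambda|v|\log N)$ cut points at $v$ between which both rounded functions are constant.

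Let $\Pi_v$ be the partition of the columns by all cut points found at $v$ or below it. At a leaf, it has one run. At the root, use single columns instead. A cut point is inherited by at most $h$ ancestors, so
$$\sum_v|\Pi_v|=O(\Lambda N\log^3N).$$

Create a vertex $(v,J)$ for each run $J\in\Pi_v$. For each child $v'$ of $v$, add an arc of cost $[g_{v'}(n)]$, $n\in J$, from $(v,J)$ to the unique $(v',J')$ with $J\subseteq J'$. The root vertices are the sources, and the leaf vertices are the sinks. The path from $n$ to $i$ follows the tree and has cost $\hat S_{in}$. ∎

### C. Implementation and Complexity

The network approximates the slacks only within a factor of two. However, solving it yields new prices that halve the duality gap, up to a rounding term. This leads to the following method.

**Algorithm 1: Allocation without the weight matrix**

1. Sort the RBs and compute the polynomials of Lemma 2.
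2. Add a dummy user and a dummy RB, rescale, and give each row a small random offset, as in Appendix D. Set $u=0$.
3. Repeat $O(\Lambda)$ times: build the network of Lemma 3, compute a minimum-cost flow and its potentials $\pi$, and replace $u_i$ by $u_i-\pi(\text{sink }i)$.
4. Decompose the last flow into paths. Output its feasible user–RB pairs, which transmit at the powers $P^*_{in}$.

**Theorem 3.** *In the model of Section II, Algorithm 1 always returns an allocation of value at least $\mathrm{OPT}-\varepsilon$, and its expected time is $N^{1+o(1)}\Lambda^{O(1)}$. It solves $O(\Lambda)$ flow problems with $O(\Lambda)$-bit integer data. With probability at least $1-1/N$, they all have $\tilde O(N)$ arcs. Its other work takes $\tilde O(N)$ expected steps.*

*Proof.* See Appendix D. ∎

For $\Lambda=O(\log N)$, Theorem 3 matches Proposition 1(a) up to a factor $N^{o(1)}$. Only the flow solver contributes more than logarithmic factors. A near-linear solver, as announced in [7], would give $\tilde O(N)$, but we do not rely on that result. The output is exactly optimal whenever $\varepsilon$ is less than the difference between the two largest allocation values.

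The guarantee is asymptotic, and we make no claim of a practical gain for networks as small as those simulated in [1].

## V. Conclusion

We have determined the time exponent of the allocation problem in [1]. When feasibility tests have unit cost, high accuracy can be reached in almost-linear time, and no smaller exponent is possible. This requires mean gains that do not depend on the RB. At the same time, instances with a slack energy constraint encode arbitrary sparse matching problems and force exact $(\max,+)$ dynamic programs to have exponential size.

## Appendix

### A. Proof of Theorem 1

*Step 1: The success curve.* If $o'$ is an independent copy of $o$, then $\sigma(y)=\Pr(\ln m-\ln o-\ln o'\le y)$. Thus $\sigma'$ is a shifted convolution of two Gumbel densities. It is positive and log-concave, and so is $\sigma$ [16]. Both logarithms are analytic and not affine, so both are strictly concave.

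Since $E_i\ge P_{\max}\gamma_{\rm T}$, a pair is feasible exactly when it meets the deadline at full power. Its weight is then $K\sigma(\alpha-\beta)$. For large $\alpha$, the deadline reads $\alpha-\beta\ge\theta(\alpha)$. The function $\theta$ is smooth and nonincreasing with a finite limit $\theta_\infty$, because the downlink delay decreases to zero.

Fix $a_0>\theta_\infty$ so large that $\sigma''(a_0)<0$ and $\sigma'(a_0)<\sigma'(\theta_\infty)$. Then fix $b_0>\ln(B^{\rm U}N_0)$ so large that $g=a_0-\theta(b_0+a_0)$ satisfies
$$g>0,\qquad\sigma'(a_0)<\sigma'(a_0-g).\tag{4}$$
Write $\alpha=b_0+a$ and $\beta=b_0+\xi$. Every $\xi\ge0$ corresponds to a positive interference. The deadline becomes $\xi\le\chi(a)$, where $\chi(a)=a-\theta(b_0+a)$. We have $\chi(a_0)=g$ and $\chi'\ge1$.

Define
$$D(a,\xi)=\frac{\sigma(a)-\sigma(a-\xi)}{\sigma'(a)}=\int_0^\xi\frac{\sigma'(a-y)}{\sigma'(a)}\,dy.$$
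Near $(a_0,0)$, we have $D=\xi+O(\xi^2)$. Since $(\ln\sigma')'$ is strictly decreasing, the integrand has a positive derivative in $a$ for $y>0$. Hence $\partial_aD\ge c_0>0$ near $(a_0,g)$.

*Step 2: The RBs.* Let $G$ have left vertices $l_1,l_2,\dots$, right vertices $r_1,r_2,\dots$ and costs $c_e$. Let $t$ be $q+\sum_e|c_e|$ plus a sufficiently large integer constant, and put $a_k=a_0+kt^{-2}$. Give each vertex $z$ a position $\xi(z)$ and an auxiliary value $V(z)$:
$$\begin{aligned}\xi(l_j)&=jt^{-7},&V(l_j)&=jt^{-7}-j^2t^{-11},\\ \xi(r_k)&=\chi(a_k-t^{-2}/2),&V(r_k)&=D(a_k,\xi(r_k)).\end{aligned}$$
Place $\deg(l_j)-1$ RBs at $\xi(l_j)$ and one designated RB at $\xi(r_k)$. The two sides of $G$ have equal size, so there are $q$ RBs.

*Step 3: The users.* For $e=l_jr_k$, let $p_j=1-2jt^{-4}$. The user $e$ has a position $a_e$ with $|a_e-a_k|\le t^{-2}/4$, to be chosen below, and data size $K_e=p_j/\sigma'(a_e)$. For now, data sizes are real.

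This user is feasible at every left vertex and at $r_1,\dots,r_k$, and infeasible elsewhere. Each of these conditions holds with margin at least $t^{-2}/4$. At a feasible vertex $z$, its weight is
$$w(e,z)=K_e\sigma(a_e)-V(z)-\Gamma_e(z),\qquad\Gamma_e(z)=p_jD(a_e,\xi(z))-V(z).$$
All vertex indices are at most $t$, so substitution gives
$$\Gamma_e(l_{j'})=t^{-11}\big((j'-j)^2-j^2\big)+O(t^{-12}),\tag{5}$$
$$\Gamma_e(r_{k'})=D(a_e,\xi(r_{k'}))-D(a_{k'},\xi(r_{k'}))+O(t^{-3}).\tag{6}$$

As $a_e$ crosses its allowed interval, $\Gamma_e(r_k)-\Gamma_e(l_j)$ moves from below $-c_0t^{-2}/8$ to above $c_0t^{-2}/8$. We can therefore choose $a_e$ so that
$$\Gamma_e(r_k)-\Gamma_e(l_j)=c_et^{-13}.\tag{7}$$
Every feasible vertex $z$ that is not an endpoint of $e$ then satisfies
$$\Gamma_e(z)-\Gamma_e(l_j)\ge t^{-11}/2.\tag{8}$$
For left vertices, this follows from (5). For $r_{k'}$ with $k'<k$, it follows from (6) and $a_e-a_{k'}\ge3t^{-2}/4$.

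*Step 4: The optimal allocations.* Fix $v_0$ strictly between $D(a_0,g)$ and $\sigma(a_0)/\sigma'(a_0)$, and set
$$A_e=K_e\sigma(a_e)-\Gamma_e(l_j)-v_0,\qquad B_z=v_0-V(z).$$
For large $t$, all these numbers exceed a positive constant. Moreover,
$$w(e,z)=A_e+B_z-\big(\Gamma_e(z)-\Gamma_e(l_j)\big).$$
The value of an allocation is thus a constant minus a loss. The loss includes $A_e$ for each unselected user, $B_z$ for each idle RB, and $\Gamma_e(z)-\Gamma_e(l_j)$ for each chosen pair.

Call an allocation *proper* if every user is placed at an endpoint of its edge. All RBs are then occupied, and the users at right vertices form a perfect matching $M$. Every perfect matching arises in this way. By (7), the loss is $t^{-13}\sum_{e\in M}c_e\le t^{-12}$.

By (7) and (8), an improper allocation has loss at least $t^{-11}/2-t^{-12}$. Hence any allocation that is improper, or whose matching is not of minimum cost, is at least $t^{-13}$ below the optimum.

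*Step 5: Rounding.* Compute the parameters by bisection and round them to $O(\log t)$ bits. With enough bits, feasibility is preserved and the weight formulas above hold up to $O(t^{-16})$. Multiply the $K_e$ by $t^{16}$ and round them to integers. The gap becomes $t^3$, while each allocation value has error $O(t)$. For large $t$, the remaining gap exceeds one. ∎

### B. Proof of Theorem 2

*Step 1: The graph.* There are arbitrarily large simple cubic bipartite graphs $H$ in which every set of $k\le|V(H)|/2$ vertices has at least $c_1k$ outgoing edges, for an absolute $c_1>0$ [17]. Let $\nu=|V(H)|$. Form $G$ by replacing each vertex of $H$ with a cluster of three vertices and joining adjacent clusters completely. Then $q=27\nu/2$.

Draw a perfect matching $M$ of $G$ as follows. Independently in each cluster, choose a uniform bijection between its three vertices and its three edges in $H$. For each edge of $H$, match the two vertices assigned to it. We claim that if $Y$ contains between one third and two thirds of $V(G)$, then
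$$\Pr(\text{no edge of }M\text{ leaves }Y)\le2^{-\Omega(q)}.\tag{9}$$

Call a cluster *mixed* if $Y$ splits it. If a cluster inside $Y$ is adjacent to a cluster outside $Y$, the probability is zero. Otherwise, there are $\Omega(\nu)$ mixed clusters. Indeed, if there are fewer than $\nu/6$, then at least $\nu/6$ clusters lie inside $Y$ and at least $\nu/6$ lie outside. The smaller of these two families has at least $c_1\nu/6$ outgoing edges, all of which end in mixed clusters.

One side of $H$ contains at least half of the mixed clusters. Condition on the bijections of the other side. Each of these mixed clusters then avoids a crossing edge with probability at most $1/3$, independently. This proves (9).

*Step 2: The type.* Apply Steps 1–4 of Appendix A to $G$ with all costs zero, and call the result the *base instance*. Its optimal allocations are exactly the proper ones.

We check that its users have distinct distances and distinct data sizes. Users with different right endpoints have positions that differ by at least $t^{-2}/2$. Their data sizes also differ, because $\sigma''(a_0)\ne0$ and $p_j=1+O(t^{-3})$. For a user with right endpoint $r_k$, (7) and (8) give
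$$V(r_k)=\max_{j'}\Big\{V(l_{j'})+K_e\big[\sigma(a_e-\xi(l_{j'}))-\sigma(a_e-\xi(r_k))\big]\Big\}.$$
The right side is strictly increasing in $K_e$ and, by (4), strictly decreasing in $a_e$. Two such users that share one parameter therefore share both. They then have the same $p_j$ and are the same edge.

Consequently, small changes of the pairs $(K_e,a_e)$ preserve the type. Take a circuit that is correct on this type. The circuit and $\mathrm{OPT}$ are locally continuous in all parameters and homogeneous in the data sizes. The circuit is thus correct for all real parameters $(K_e,a_e)$ near the base instance. In a small enough neighborhood, only proper allocations are optimal.

The ratio of the two endpoint weights of a user is strictly monotone in $a_e$, since $\ln\sigma$ is strictly concave. The parameter $K_e$ scales both weights. Hence *the $2q$ endpoint weights can be perturbed independently*.

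*Step 3: The terms of the circuit.* Identify inputs that belong to the same user and to identical RBs, and replace infeasible inputs by $0$. Each gate computes the maximum of finitely many formal sums of inputs, which we call its *terms*. A max gate takes the union of two sets of terms, and a sum gate takes their pairwise sums.

For a perfect matching $M$, let $X_M$ be the formal sum of the weights in its proper allocation. We claim that $X_M$ is a term of the output. By Step 2, $M$ is optimal on a nonempty open set of parameters. Since there are finitely many terms, one of them agrees with $X_M$ on a smaller open set.

It remains to check that the functions $K_e\sigma(a_e-\xi(z))$ are linearly independent there. Differentiating a linear relation in $K_e$ and $a_e$ gives $\sum_z\lambda_z\sigma'(a-\xi(z))=0$ on an interval. By analyticity, this holds on all of $\mathbb R$. The Fourier transform gives $\sum_z\lambda_ze^{-\mathrm i\omega\xi(z)}=0$ near $\omega=0$, so every $\lambda_z$ is zero. The claim follows.

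*Step 4: Counting gates.* Define the *size* of a part of $X_M$ as the number of its summands at right vertices. Trace the production of $X_M$ down from the output, following the part of larger size at each sum gate. We reach a gate with a term $x$ whose size lies in $(|M|/3,2|M|/3]$. Assign $M$ to this gate, and write $X_M=x+y$. Adding $y$ to any term of this gate gives a term of the output.

Let $Y$ be the set of endpoints of the edges of $M$ whose users appear in $x$. It contains between one third and two thirds of $V(G)$, and no edge of $M$ leaves it. We show that $Y$ depends only on the gate.

Suppose that $X_{M'}=x'+y'$ is assigned to the same gate. Both $x+y'$ and $x'+y$ are output terms, so neither exceeds $\mathrm{OPT}$ near the base instance. At the base instance, they add up to $2\,\mathrm{OPT}$. Thus $x+y'$ equals $\mathrm{OPT}$ there.

Now add a small number, of either sign, to both endpoint weights of one user, or to all endpoint weights at one vertex. All proper allocations change by the same amount. The term $x+y'$ contains only endpoint weights and must remain at most $\mathrm{OPT}$. It therefore contains that user, or that vertex, exactly as often as $x'+y'$ does.

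It follows that $x$ and $x'$ contain the same users and use each vertex equally often. These data determine $Y$. A right vertex is in $Y$ exactly when $x$ uses it. A left vertex is in $Y$ exactly when $x$ contains more users incident to it than summands placed at it.

By (9), the random matching is assigned to any given gate with probability at most $2^{-\Omega(q)}$. Hence there are $2^{\Omega(q)}$ gates. ∎

### C. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use Wilkie's theorem [18]. Suppose that $\phi_1,\dots,\phi_k:\mathbb R\to\mathbb R$ are smooth and each $\phi_j'$ is a polynomial in $y,\phi_1,\dots,\phi_j$. Then the real ordered field expanded by these functions is o-minimal. In particular, a subset of $\mathbb R$ defined in it by a fixed first-order formula has a bounded number of connected components, uniformly in the parameters of the formula [19, Ch. 3].

Differentiation and integration by parts give $xC'(x)=1-C(x)/x$ and $z\varphi''(z)=\varphi(z)$. Put
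$$\phi_1=e^y,\quad\phi_2=e^{-y},\quad\phi_3=C(e^y),\quad\phi_4=\frac{e^y\varphi'(e^y)}{\varphi(e^y)},\quad\phi_5=\varphi(e^y).$$
These functions satisfy the hypothesis, because
$$\phi_3'=1-\phi_2\phi_3,\qquad\phi_4'=\phi_1+\phi_4-\phi_4^2,\qquad\phi_5'=\phi_4\phi_5.$$

The optimal power, feasibility and the weight all have first-order definitions in terms of $C$ and $\varphi$. Regard the weights as functions of the interference $I$. The set $\{I\ge0:w_i(I)-w_j(I)\ge\tau\}$ is then defined by one formula, whose parameters are $\tau$, the two users and the system constants. Take $s_0$ to be twice the bound on its number of components. ∎

*Proof of Lemma 2.* Increase $p$ by $\Lambda+O(1)$ to absorb the factor $K_i$. It suffices to approximate $\sigma$ and $\sigma\circ T^{-1}$ within $O(2^{-p})$, where the latter is extended by zero on $(-\infty,0]$.

The inequalities $o/2+z/o\ge\sqrt{2z}$ and $1-e^{-z/o}\le\sqrt{z/o}$ give
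$$\varphi(z)\le2e^{-\sqrt{2z}},\qquad1-\varphi(z)\le\sqrt{\pi z}.$$
Hence $\sigma$ is within $2^{-p}$ of $0$ or $1$ outside an interval $\mathcal Y=[-2\ln p-O(1),\,O(p)]$. We use these constants outside $\mathcal Y$ and, for the second function, outside $T(\mathcal Y)$.

On the strip $|\operatorname{Im}y|\le1$, the function $\sigma$ is analytic and $|\sigma|\le1$. With $x=e^y$, the function $\Psi(y)=\mathbb E(1+xo)^{-1}$ satisfies
$$\operatorname{Re}\Psi\ge\cos(1)\,\mathbb E|1+xo|^{-1},\qquad|\Psi'|\le\mathbb E|1+xo|^{-1}.$$
Thus $T=-\ln\Psi$ is analytic there and $|T'|\le2$. Cauchy's estimate gives $|T''|\le4$ for $|\operatorname{Im}y|\le1/2$.

For real $y$, $T'(y)$ is the mean of $xo/(1+xo)$ under the density proportional to $e^{-o}/(1+xo)$. Let $o_1=\min(1,1/x)$. This density varies by a factor of at most $3e^2$ on $[0,2o_1]$, so it gives mass at least $1/(1+3e^2)$ to $o\ge o_1$. Therefore $T'(y)\ge\min(1,x)/50$. In particular, $T'\ge\lambda$ on a unit neighborhood of $\mathcal Y$, for some $\lambda=\Omega(p^{-2})$ with $\lambda\le1$.

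On the complex disc of radius $\lambda/8$ about such a point $y_0$, we have $|T'-T'(y_0)|\le\lambda/2$. By Rouché's theorem, $T^{-1}$ extends analytically to the open disc of radius $r=\lambda^2/16$ about $T(y_0)$, with values in the first disc. Both target functions are thus analytic and bounded by one within distance $r$ of their respective intervals.

Cover each interval by $O(p^5)$ subintervals of length at most $r/2$. On each, interpolate at $p$ equally spaced rational points. By the interpolation remainder and Cauchy's estimate, the error is at most $2^{-p}$. Errors in the node values are amplified by at most $2^p$, so $O(p)$ bits suffice.

These values can be computed in time $p^{O(1)}$. We have $\varphi(z)=2\sqrt z\,\mathsf K_1(2\sqrt z)$ and $C(x)=e^{1/x}\mathsf E_1(1/x)$, where $\mathsf K_1$ is a modified Bessel function and $\mathsf E_1$ is the exponential integral. Their series converge fast enough because $z$ and $1/x$ are $O(p^2)$. The inverse of $T$ is found by bisection.

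Both functions are $(1/r)$-Lipschitz on their intervals. We may therefore round $\alpha_i,\alpha_i',\beta_n$ to $O(p)$ bits, keeping the $\beta_n$ in order.

Finally, the feasible RBs of a user form an initial run, which is found with $O(\log N)$ feasibility tests. Sturm sequences and binary search give the runs on which a polynomial has constant sign at the $\hat\beta_n$, in $\tilde O(1)$ steps. This resolves the minimum in (1). ∎

### D. Proof of Theorem 3

*Step 1: A simple matrix.* Add a zero row and a zero last column to $w$ and $\hat w$. A *plan* is a nonnegative integer matrix $X$ with row sums $a_i$ and column sums $b_n$. These sums are $R$ for the dummy row, $U$ for the dummy column, and one otherwise, so the total mass is $N$. Every allocation extends to a plan of equal value. Conversely, deleting dummy and infeasible pairs from a plan gives an allocation of equal value.

Let $\rho=\varepsilon/(4hN)$, and let $\eta$ be the largest power of two that is at most $1/(5N^4)$. Apply Lemma 2 with error at most $\rho\eta$. Draw independent offsets $\delta_i$ uniformly from the multiples of $\eta$ in $[0,1)$, and define
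$$W_{in}=\hat w_{in}/\rho+\delta_i.$$
The offsets add the same amount to every plan. A comparison for $W$ takes $\tilde O(1)$ steps, again by Sturm sequences and binary search.

For fixed $i\ne j$ and $n$, the number $(w_{in}-w_{jn})/\rho+\delta_i-\delta_j$ is within $2\eta$ of an integer with probability at most $5\eta$. There are at most $N^3$ triples, so with probability at least $1-1/N$ this never happens. In that case, replacing $w$ by $\hat w$ changes no comparison with an integer. By Lemma 1, $W$ is then $(s_0+1)$-simple.

Simplicity is needed only for the size of the network. For any $W$, the construction of Lemma 3 satisfies (3) and uses $\tilde O(N^2)$ arcs and steps.

*Step 2: One round.* Define
$$\Phi(u)=\sum_ia_iu_i+\sum_nb_n\max_i(W_{in}-u_i).$$
Every plan satisfies $\langle X,W\rangle=\Phi(u)-\langle X,S\rangle$. Hence the duality gap is
$$\Delta(u):=\Phi(u)-\max_X\langle X,W\rangle=\min_X\langle X,S\rangle.$$

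Give source $n$ supply $b_n$, sink $i$ demand $a_i$, and every arc capacity $N+1$. No arc can be saturated. An integral minimum-cost flow decomposes into a plan $\hat X$ of cost
$$\hat\Delta=\min_X\langle X,\hat S\rangle.$$
By (3),
$$0\le\hat\Delta\le\Delta(u)\le\langle\hat X,S\rangle\le2\hat\Delta+hN.\tag{10}$$

Shortest paths in the residual network give integer potentials $\pi$. They increase along each arc by at most its cost, with equality on arcs that carry flow. Write $\pi_i$ for the potential of sink $i$ and $\pi^n$ for that of source $n$. Then
$$\pi_i-\pi^n\le\hat S_{in}\le S_{in},\qquad\sum_ia_i\pi_i-\sum_nb_n\pi^n=\hat\Delta.$$
For the new prices $u_i'=u_i-\pi_i$, the first relation gives
$$W_{in}-u_i'\le\max_j(W_{jn}-u_j)+\pi^n.$$
The second then gives $\Phi(u')\le\Phi(u)-\hat\Delta$. Together with (10), this yields
$$\Delta(u')\le\min\Big\{\Delta(u),\ \frac{\Delta(u)+hN}{2}\Big\}.\tag{11}$$

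*Step 3: Accuracy and magnitudes.* Let $L=3+\max_iK_i/\rho=2^{O(\Lambda)}$. This number bounds the difference between any two entries of $W$, so $\Delta(0)\le NL$. By (11), $\Delta(u)\le2hN$ after $O(\Lambda)$ rounds.

By (10), the plan of the next round falls short of the optimum for $W$ by
$$\langle\hat X,S\rangle-\Delta(u)\le\Delta(u)+hN\le3hN.$$
For the true weights, it therefore falls short by at most $\rho(3hN+2\eta N)\le\varepsilon$.

After each round, shift the prices so that $\min_iu_i=0$. This changes neither $S$ nor $\Phi$. We then have $S_{in}\ge u_i-L$, and every row has positive mass, so $u_i\le\Delta(u)+L\le(N+1)L$. All slacks remain at most $(N+2)L$, as Lemma 3 requires.

*Step 4: Time.* On a network with $k$ arcs and $O(\Lambda)$-bit integer data, an exact minimum-cost flow takes time $k^{1+o(1)}\Lambda^{O(1)}$ [6, Theorem 1.1]. Rounding it to an integral flow of no larger cost takes $\tilde O(k)$ steps [20]. Shortest paths with integer lengths and no negative cycle take $\tilde O(k)$ expected steps [21]. The final decomposition also takes $\tilde O(k)$ steps, since each extracted path has at most $h$ arcs and empties one of them.

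By Step 1 and Lemma 3, $k=\tilde O(N)$ in all rounds with probability at least $1-1/N$. Otherwise, $k=\tilde O(N^2)$. Taking expectations gives the stated bounds. ∎
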